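# The Critical Relative Error for Convex Feasibility using Inexact Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a point in a convex set that lies in $[-1,1]^n$ and contains a ball of radius $2^{-L}$. The normal of each cut is known only to relative error $\delta$, in a norm that the method chooses at each call. Both the exact cut and the error are chosen adversarially at every call. The near-central cut volumetric method tolerates $\delta=1/(53n)$, and the shallow-cut ellipsoid method tolerates any $\delta<1/n$.

We show that for fixed $n\ge4$ the critical error is exactly $1/\lfloor n/2\rfloor$. Below it, $O(L^2)$ oracle calls suffice. Above it, every randomized method needs $\Omega(2^{L/n})$ calls. If only ellipsoidal norms are allowed, the critical error lies between $2/(n+1)$ and $2/(n-1)$. For arbitrary norms and $8/\sqrt n\le\delta<1$, the optimal number of calls is $2^{\Theta(\delta nL)}$ as $L\to\infty$. Only oracle calls are counted, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $n$ and $\delta$.

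**Key Words:** Convex Feasibility, Cutting Plane Methods, Inexact Cuts, Oracle Complexity, Moment Curve

## 1 Introduction

We consider the convex feasibility problem (CFP):

$$\text{find } x\in\mathcal C,\qquad \mathcal C\subseteq[-1,1]^n,$$

where $\mathcal C$ is closed and convex and contains a Euclidean ball of radius $2^{-L}$. At a point $x\notin\mathcal C$, an exact oracle returns a vector $g\neq0$ with

$$g^T(y-x)\le0\quad\text{for all }y\in\mathcal C. \tag{1}$$

Here the method names a norm together with $x$. In place of $g$ it receives a vector $\bar g\ne0$ with

$$\|g-\bar g\|_*\le\delta\|\bar g\|_*, \tag{2}$$

where $\|\cdot\|_*$ is the dual norm. We ask how large $\delta$ may be if the number of calls is to remain polynomial in $L$.

### 1.1 Background Review

Mehrotra [12] solves stochastic convex programs by feeding sampled subgradients to the volumetric center method of Vaidya [15], as refined by Anstreicher [1]. Each cut is backed off to absorb the sampling error. If $H$ is the Hessian of the logarithmic barrier, the back-off is $\frac12\|\bar g\|_{H^{-1}}$ [12, (45)]. The current polytope lies within $H$-distance $26.5n$ of the iterate [12, Lemma 7]. The cut is therefore valid whenever (2) holds for the norm $\|\cdot\|_H$ with $\delta=1/(53n)$.

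The best tolerance known to us is that of the shallow-cut ellipsoid method of Yudin and Nemirovski [13, 7]. It converges linearly for every $\delta<1/n$, with the error measured in the norm of the current ellipsoid. Errors measured in such a local norm also arise in optimization from comparisons [8] and in rounding cuts to save communication [16].

Other work treats different kinds of inexactness. Gladin, Gasnikov and Dvurechensky [6] allow an additive error in the subgradient inequality. Kerger, Molinaro, Jiang and Basu [10] allow an error in the fixed Euclidean norm that is proportional to the radius of the inner ball. Basu, Kerger and Molinaro [3] prove lower bounds for oracles that reveal bits of the normal. We know of no earlier method that tolerates $\delta>1/n$ in (2) with a number of calls polynomial in $L$. Nor do we know of a limit on $\delta$ that applies to all methods.

### 1.2 Contributions of this paper

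Let $k=\lfloor n/2\rfloor$. We prove the following results for the adversarial oracle of Section 2.

1. If $1/k<\delta<1$, every randomized method needs at least $\frac1{10}\big((\delta k-1)2^L\big)^{1/(2k)}$ calls, whatever norms it uses (Theorem 5). Thus no method can improve the tolerance $1/(53n)$ by more than a constant factor and remain polynomial.
2. If $\delta<1/k$, a deterministic method needs only $O(L^2)$ calls for fixed $n$ and $\delta$. Ellipsoidal norms suffice when $\delta\le2/(n+1)$ (Theorem 11). The classical tolerance $1/n$ can therefore be asymptotically doubled.
3. If $8/\sqrt n\le\delta<1$ and arbitrary norms are allowed, the optimal number of calls lies between $\Omega(2^{\delta nL/50})$ and $O(L^22^{\delta nL})$ (Theorems 14 and 15).

The methods in items 2 and 3 are not computationally efficient. Their role is to show how close the lower bounds are to the truth.

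### 1.3 Organization of this paper

Section 2 defines the model. Section 3 proves the lower bound above the critical error, and Section 4 gives the algorithm below it. Section 5 treats large errors. Section 6 lists the questions left open.

### 1.4 Notation

We write $\varepsilon=2^{-L}$, $k=\lfloor n/2\rfloor$ and $N=n+1$. The closed Euclidean ball with center $c$ and radius $r$ is $S(c,r)$. The *lift* of $y\in\mathbb R^n$ is $\hat y=(1,y)\in\mathbb R^N$. The unit vectors are $e_i$, and $\mathbf 1$ is their sum. A norm is *ellipsoidal* if it has the form $\|h\|_H=(h^THh)^{1/2}$.

For complex matrices, $^*$ denotes the conjugate transpose, $\|\cdot\|_F$ the Frobenius norm and $\preceq$ the semidefinite order. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n$ and $\delta$ unless stated otherwise.

## 2 Convex Feasibility with Inexact Cuts

### 2.1 Problem Definition

A *query* consists of a point $x\in\mathbb R^n$ and a norm. If $x\in\mathcal C$, the oracle says so and the method has succeeded. Otherwise the oracle returns a *valid reply*, that is, a vector $\bar g\ne0$ for which some $g$ satisfies (1) and (2).

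### 2.2 Technical Assumptions

**A1.** The numbers $n\ge2$, $L\ge1$ and $0<\delta<1$ are known to the method.

**A2.** The oracle may give any valid reply. In particular, the error may be biased, and $g$ may differ between two calls at the same point.

**A3.** Only oracle calls are counted. A randomized method may toss finitely many coins before each call. For every set and every oracle, it must succeed within its budget with probability at least $1/2$.

Assumption A2 says that (1) and (2) are all that is known about a cut. Our lower bounds do not cover methods that exploit unbiased errors or repeated estimates of one fixed subgradient.

### 2.3 Properties of the Oracle

We say that a reply *excludes* the point $y$ if

$$\bar g^T(y-x)>\delta\|\bar g\|_*\|y-x\|. \tag{3}$$

**Lemma 1** *Let $x\notin\mathcal C$. A vector $\bar g\ne0$ is a valid reply if and only if it excludes no point of $\mathcal C$.*

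**Proof.** Suppose (1) and (2) hold. For $y\in\mathcal C$ we have $\bar g^T(y-x)\le(\bar g-g)^T(y-x)\le\delta\|\bar g\|_*\|y-x\|$.

Conversely, suppose no point of $\mathcal C$ is excluded. Let $D$ be the intersection of the unit ball with the closed convex cone generated by $\mathcal C-x$. By homogeneity and continuity,

$$\max_{h\in D}\ \min_{\|e\|_*\le\delta\|\bar g\|_*}(\bar g+e)^Th\le0 .$$

The minimax theorem gives a single $e$ that works for all $h\in D$. Take $g=\bar g+e$, which is nonzero because $\delta<1$. $\square$

Both lower bounds use the following standard averaging argument.

**Lemma 2** *Let $\mathcal C_t$ be a random instance of CFP. Suppose that each query has a default vector, not depending on $t$, such that with probability at least $1-p$ the query point is outside $\mathcal C_t$ and the default vector is a valid reply. Then every randomized method needs at least $1/(2p)$ calls.*

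**Proof.** Let the oracle return the default vector whenever it may, and answer exactly otherwise. Fix the coins of a method with budget $Q$. Feeding it default vectors produces $Q$ queries that do not depend on $t$. With probability at least $1-Qp$, the actual run makes these same queries and none lies in $\mathcal C_t$. Averaging over the coins gives $Qp\ge1/2$. $\square$

## 3 A Lower Bound above the Critical Error

### 3.1 Answering One Query

Suppose the candidate points can be represented by positive semidefinite matrices of nearly low rank. The next lemma shows that one reply can then spare all of them, in any norm.

**Lemma 3** *Let $M$ be an affine map from $\mathbb R^n$ to the Hermitian matrices of order $m$, with $M(x)=I$. Let $1\le s<m$, and let $Y$ be a compact set such that*

$$M(y)\succeq0,\qquad 0<\operatorname{tr}M(y)\le s\,\lambda_{\max}(M(y))\qquad\text{for all }y\in Y.$$

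*Then $x\notin Y$. If $\delta\ge s/(m-s)$, then for every norm there is a vector $\bar g\neq0$ that excludes no point of $Y$.*

**Proof.** Since $\operatorname{tr}I=m>s$, we have $x\notin Y$. We may assume that $Y$ is nonempty. Let $y_0$ attain

$$\Lambda=\max_{y\in Y}\frac{\operatorname{tr}M(y)}{\|y-x\|}>0,$$

and let $\xi$ be a unit eigenvector for the largest eigenvalue of $M(y_0)$. Define $\bar g$ by

$$\bar g^T(y-x)=\frac1m\operatorname{tr}M(y)-\xi^*M(y)\xi .$$

This is possible because the right side is real and affine, and vanishes at $x$. At $y_0$ we have

$$-\bar g^T(y_0-x)\ge\Big(\frac1s-\frac1m\Big)\Lambda\|y_0-x\|,$$

so $\|\bar g\|_*\ge\Lambda(m-s)/(sm)>0$. For every $y\in Y$, semidefiniteness gives

$$\bar g^T(y-x)\le\frac{\Lambda}{m}\|y-x\|\le\frac{s}{m-s}\|\bar g\|_*\|y-x\|.\qquad\square$$

**Remark 1 (The Classical Tolerance).** Let $Y$ be the vertex set of a simplex with barycentric coordinates $\beta_i$, and let $x$ be an interior point. Take $M(y)=\operatorname{diag}(\beta_i(y)/\beta_i(x))$, $m=n+1$ and $s=1$. Lemma 3 shows that for $\delta\ge1/n$ a reply may exclude no vertex. So one call cannot be guaranteed to shrink a convex localization set. Section 4 avoids this obstacle by keeping a nonconvex set of candidates.

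### 3.2 Balls on the Moment Curve

We need an inequality of Remez type, and include a proof.

**Lemma 4** *Let $P$ be a positive trigonometric polynomial of degree at most $k$, and let $t$ be uniform on $[0,2\pi]$. For every $\beta>0$,*

$$\operatorname{Prob}\big(P(t)\le\beta\max P\big)\le2\beta^{1/(2k)}.$$

**Proof.** Regard the event as a closed subset of the unit circle, with probability $p>0$. Choose points $z_0,\dots,z_{2k}$ in it, in cyclic order, that divide it into parts of equal probability. Let $\omega=e^{2\pi\mathrm i/(2k+1)}$.

Each arc between $z_j$ and $z_l$ is at least $p$ times as long as the corresponding arc between $\omega^j$ and $\omega^l$. By concavity of the sine, $|z_j-z_l|\ge p|\omega^j-\omega^l|$. Hence

$$\prod_{l\ne j}|z_j-z_l|\ge(2k+1)p^{2k}.$$

The function $e^{\mathrm ikt}P(t)$ is a polynomial of degree at most $2k$ in $e^{\mathrm it}$. Lagrange interpolation at the $z_j$ gives $\max P\le(2/p)^{2k}\beta\max P$. $\square$

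**Theorem 5** *Let $1/k<\delta<1$. Every randomized method for CFP needs at least*

$$\tfrac1{10}\big((\delta k-1)\,2^L\big)^{1/(2k)}$$

*calls, even if $\mathcal C$ is known to be a ball.*

**Proof.** The hypothesis implies $k\ge2$. Let $t$ be uniform on $[0,2\pi]$ and put

$$c(t)=\tfrac12(\cos t,\sin t,\dots,\cos kt,\sin kt),\qquad\mathcal C_t=S(c(t),\varepsilon).$$

If $n$ is odd, append a zero coordinate to $c(t)$. Each $\mathcal C_t$ lies in the cube.

Put $\theta=4k\varepsilon$. Let $T(y)$ be the Hermitian Toeplitz matrix of order $k+1$ with diagonal entries $1+\theta$ and with $2(y_{2d-1}+\mathrm iy_{2d})$ on the $d$th subdiagonal. With $v=(1,e^{\mathrm it},\dots,e^{\mathrm ikt})^T$ we have $T(c(t))=vv^*+\theta I$. For $y\in\mathcal C_t$, the operator norm of $T(y)-T(c(t))$ is at most $4\sqrt k\,\varepsilon<\theta$. Therefore

$$vv^*\prec T(y)\preceq vv^*+2\theta I\qquad(y\in\mathcal C_t). \tag{4}$$

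Fix a query and put $X=T(x)$. If $X$ is not positive definite, choose $\xi\ne0$ with $\xi^*X\xi\le0$. By (4), the affine function $\xi^*(X-T(y))\xi$ is negative on every $\mathcal C_t$, and it vanishes at $x$. Its gradient is an exact cut for all $t$, and we take it as the default vector.

Now let $X\succ0$. Define

$$M(y)=X^{-1/2}T(y)X^{-1/2},\qquad P(t)=v^*X^{-1}v .$$

The function $P$ is the reciprocal of the classical Christoffel function [9]. It is a positive trigonometric polynomial of degree at most $k$, with mean $\operatorname{tr}X^{-1}$. By (4), for $y\in\mathcal C_t$,

$$\lambda_{\max}(M(y))\ge P(t),\qquad\operatorname{tr}M(y)\le P(t)+2\theta\operatorname{tr}X^{-1}.$$

Put $\eta=(\delta k-1)/(1+\delta)$, and call $t$ *good* if $\eta P(t)\ge2\theta\operatorname{tr}X^{-1}$. The union $Y$ of the balls with good $t$ is compact. It satisfies Lemma 3 with $m=k+1$ and $s=1+\eta$, and $s/(m-s)=\delta$. Take the vector of that lemma as the default. For every good $t$ we have $x\notin\mathcal C_t$, and the default vector is valid by Lemma 1.

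Since $\operatorname{tr}X^{-1}\le\max P$, Lemma 4 bounds the probability that $t$ is not good by

$$2\Big(\frac{2\theta}{\eta}\Big)^{1/(2k)}\le2\Big(\frac{16k\varepsilon}{\delta k-1}\Big)^{1/(2k)}\le5\Big(\frac{\varepsilon}{\delta k-1}\Big)^{1/(2k)}.$$

Lemma 2 completes the proof. $\square$

## 4 An Algorithm below the Critical Error

The algorithm keeps a finite set of candidates that is known to meet $\mathcal C$. It looks for a point and a norm in which large groups of candidates lie in prescribed directions. Of these directions, $k+1$ form a simplex of dimension $k$, and the rest come in opposite pairs. The tolerance is then governed by $k$ instead of $n$.

### 4.1 The Initial Candidates

Let $\mathcal G_0=(\varepsilon/\sqrt n)\mathbb Z^n\cap[-1,1]^n$. If $S(c,\varepsilon)$ lies in the cube, then $c$ is within Euclidean distance $\varepsilon/2$ of $\mathcal G_0$.

**Lemma 6** *There is a finite set $\mathcal G$ that meets every ball of radius $\varepsilon$ in the cube and has the following properties. The determinant $\Delta$ of the lifts of any $N$ distinct points of $\mathcal G$ is nonzero. Both $\ln|\mathcal G|$ and $\big|\ln|\Delta|\big|$ are at most an absolute constant times $n^4L$.*

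**Proof.** Let $V=|\mathcal G_0|\le(2\sqrt n/\varepsilon+1)^n$ and $D=\lceil(V^n+1)\sqrt n/\varepsilon\rceil$. The cube of side $\varepsilon/\sqrt n$ centered at a point of $\mathcal G_0$ contains a subgrid of $D^{-1}\mathbb Z^n$ with $V^n+1$ points per side. A hyperplane contains at most a fraction $1/(V^n+1)$ of this subgrid.

We may therefore choose one point from each subgrid in turn, avoiding the affine hulls of all sets of at most $n$ earlier points. Each chosen point is within $\varepsilon/2$ of its point of $\mathcal G_0$. Finally, $D^{-n}\le|\Delta|\le2^nN!$. $\square$

### 4.2 Arranging the Candidates in Layers

We use a Ramsey-type theorem of Pór, which he proved in order to settle a conjecture of Bukh, Loh and Nivasch [4]. Vectors in $\mathbb R^N$ are in *general position* if any $N$ of them are linearly independent.

**Theorem 7** [14, Theorem 1.3] *For every $N\ge2$, $r_0$ and $q_0>1$ there is an $R$ with the following property. Every sequence of $R$ vectors in general position in $\mathbb R^N$ has a subsequence $z_1,\dots,z_{r_0}$ and an invertible matrix $T$ such that all $Tz_j$ have positive coordinates and*

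$$\frac{(Tz_{j+1})_{i+1}}{(Tz_{j+1})_i}>q_0\,\frac{(Tz_j)_{i+1}}{(Tz_j)_i}\qquad(i<N,\ j<r_0). \tag{5}$$

We need a version in which each vector is replaced by a positive fraction of the set, in the spirit of Bárány and Valtr [2]. We obtain it by a sampling argument of Clarkson–Shor type [5].

**Lemma 8** *Given $N\ge2$, $r$ and $q>1$, there are $R$ and $c>0$ with the following property. Let $Z\subset\mathbb R^N$ be finite and in general position, with $|Z|\ge R$. Then there are linear functions $\phi_1,\dots,\phi_N$ and sets $Z_1,\dots,Z_r\subseteq Z$, each of size at least $c|Z|$, such that:*

*(i) each $\phi_i(z)$ is, up to a fixed sign, the determinant of $z$ and $N-1$ fixed members of $Z$;*

*(ii) every $\phi_i$ is positive on every $Z_j$;*

*(iii) the ratios $\rho_i=\phi_{i+1}/\phi_i$ satisfy $\rho_i(z')\ge q\rho_i(z)$ whenever $z\in Z_j$ and $z'\in Z_{j+1}$.*

**Proof.** Take $R\ge4N$ from Theorem 7, with $q_0=\max\{9q,\,2\cdot N!\}$ and $r_0=2(N-1)+3r$. Put $c=R^{-2N-1}/4$.

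For a list $F=(u_1,\dots,u_{N-1},u'_2,\dots,u'_N,w,w')$ of $2N$ distinct members of $Z$, define

$$\phi_i(z)=\pm\det(u_1,\dots,u_{i-1},z,u'_{i+1},\dots,u'_N),$$

with the sign chosen so that $\phi_i(w)>0$. Let $\Gamma(F)$ consist of the $z\in Z$ at which all $\phi_i$ are positive and $\rho_i(w)\le\rho_i(z)\le\rho_i(w')$ for all $i<N$. Call $F$ *light* if $|\Gamma(F)|<c|Z|$.

Draw a random sequence of $R$ distinct members of $Z$. Fix an ordered choice of $2N+1$ positions. The probability that the first $2N$ give a light list $F$ and the last gives a member of $\Gamma(F)$ is at most $c|Z|/(|Z|-2N)\le2c$. There are at most $R^{2N+1}$ choices, so some sequence has no such event. Apply Theorem 7 to that sequence.

Let the $u_i$ be the first $N-1$ terms of the subsequence, and let the $u_i'$ be the last $N-1$. Group the middle terms into consecutive triples $(w_j,z_j,w'_j)$, $j=1,\dots,r$.

Consider the determinant of $N$ terms of the transformed subsequence, taken in order. By (5), exchanging an inverted pair in a permutation multiplies the corresponding product by more than $q_0$. So the determinant lies between $1/2$ and $3/2$ times its diagonal product. Hence, for every middle term $z$,

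$$\tfrac12K_i(Tz)_i\le\phi_i(z)\le\tfrac32K_i(Tz)_i,$$

where $K_i>0$ does not depend on $z$. In particular, every $w_j$ determines the same signs for the $\phi_i$.

It follows that each $\rho_i$ grows by a factor of at least $q_0/9\ge q$ from one middle term to the next. Let $F_j$ be the list that ends in $w_j,w_j'$. Then $z_j\in\Gamma(F_j)$, so $F_j$ is not light. The sets $Z_j=\Gamma(F_j)$ have the stated properties. $\square$

### 4.3 Choosing a Query

**Proposition 9** *Fix a query. Let $u_1,u_2,\dots$ be finitely many vectors of norm at most one, with $\max_ig^Tu_i\ge\delta_0\|g\|_*$ for all $g$. Let $\delta<\delta_0$ and $\zeta=(\delta_0-\delta)/3$. Suppose that for every $y$ in a set $Y_i$, some positive multiple of $y-x$ is within distance $\zeta$ of $u_i$. Then every reply excludes all points of some $Y_i$.*

**Proof.** Choose $i$ with $\bar g^Tu_i\ge\delta_0\|\bar g\|_*$. If $\|h-u_i\|\le\zeta$, then

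$$\bar g^Th\ge(\delta_0-\zeta)\|\bar g\|_*>\delta(1+\zeta)\|\bar g\|_*\ge\delta\|\bar g\|_*\|h\|.$$

Condition (3) is positively homogeneous in $y-x$. $\square$

We now describe the directions. Write $\mathbb R^n=\mathbb R^k\oplus\mathbb R^{n-k}$. Let $v_1,\dots,v_{k+1}$ be unit vectors forming a regular simplex centered at the origin of $\mathbb R^k$. Let $f_1,\dots,f_{n-k}$ be an orthonormal basis of $\mathbb R^{n-k}$. The directions are the $v_p$ and the $\pm f_p$.

Given $g$, let $a$ be its largest inner product with these directions. We use one of two reference norms $|\cdot|_0$.

* **Polyhedral norm.** The unit ball is the convex hull of all $\pm v_p$ and $\pm f_p$. Since $\sum v_p=0$, we have $|g^Tv_p|\le ka$. Also $|g^Tf_p|\le a$. So the hypothesis of Proposition 9 on the directions holds with $\delta_0=1/k$.
* **Euclidean norm.** The component of $g$ in $\mathbb R^k$ lies in $a$ times the polar of the simplex, whose vertices are $-kv_p$. Hence $\|g\|_2^2\le(k^2+n-k)a^2$. So the hypothesis holds with $\delta_0=(k^2+n-k)^{-1/2}$, which exceeds $2/(n+1)$.

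**Lemma 10** *Fix either reference norm and let $\delta<\delta_0$. There are $R$ and $c'>0$, depending only on $n$ and $\delta$, with the following property. For every $Y\subseteq\mathcal G$ with $|Y|\ge R$, there is a query at which every reply excludes at least $c'|Y|/L$ points of $Y$. Its norm has the form $\|h\|=|Ah|_0$ with $A$ invertible.*

**Proof.** Put $\zeta=(\delta_0-\delta)/3$, $\sigma=\zeta/2$ and $q=8N/\zeta^2$. Apply Lemma 8 to the lifts of $Y$, with $r=2N-1$.

*Scaling.* By Lemma 6 and property (i), $|\ln\rho_i|=O(L)$ on each layer. So for each $i<N$ there is a set $Z'_{2i}\subseteq Z_{2i}$ of size $\Omega(|Y|/L)$ on which $\rho_i$ varies by a factor of at most $1+1/q$. Multiply the $\phi_i$ by positive constants so that the minimum of $\rho_i$ on $Z'_{2i}$ is one, for every $i<N$.

By (iii), $\rho_i\le1/q$ on the layers before $Z_{2i}$, and $\rho_i\ge q$ on the layers after it. With $\Phi=(\phi_1,\dots,\phi_N)$ this gives

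$$\begin{aligned}
\|\Phi(z)/\phi_i(z)-e_i\|_\infty&\le1/q&&(z\in Z_{2i-1}),\\
\|\Phi(z)/\phi_i(z)-e_i-e_{i+1}\|_\infty&\le2/q&&(z\in Z'_{2i}).
\end{aligned} \tag{6}$$

*The point.* Choose one vector from each odd layer. Their normalized images are the columns of a matrix $I+E$, where the absolute row sums of $E$ are at most $N/q<1/3$. Thus $\Phi$ is invertible and $(I+E)^{-1}\mathbf 1$ is positive. Consequently $\Phi^{-1}(\mathbf 1)$ is a positive combination of lifts. It is therefore a positive multiple of $\hat x$ for some $x\in\mathbb R^n$. This $x$ is the query point.

*The norm.* Define a linear map $\Psi:\mathbb R^N\to\mathbb R^n$ by

$$\Psi e_{2p-1}=f_p,\qquad\Psi e_{2p}=\sigma v_p-f_p\qquad(p=1,\dots,n-k).$$

If $n$ is even, one basis vector remains, and we set $\Psi e_N=\sigma v_{k+1}$. In both cases $\Psi$ is onto and $\Psi\mathbf 1=\sigma\sum v_p=0$. Put $Ah=\Psi\Phi(0,h)$. Then

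$$A(y-x)=\Psi\Phi(\hat y)\qquad\text{for all }y,$$

and $A$ is onto, hence invertible. The query norm is $\|h\|=|Ah|_0$.

*The directions.* Since $|\Psi e_i|_0\le2$, the images under $\Psi$ of the errors in (6) have reference norm at most $4N/q=\zeta^2/2$. Hence a positive multiple of $A(y-x)$ is close to one of our directions, as follows.

| Set containing $\hat y$ | Direction | Distance at most |
|---|---|---|
| $Z_{4p-3}$ | $f_p$ | $\zeta^2/2$ |
| $Z_{4p-1}$ | $-f_p$ | $\sigma+\zeta^2/2$ |
| $Z'_{4p-2}$ | $v_p$ | $\zeta^2/(2\sigma)$ |
| $Z_{2N-1}$, if $n$ is even | $v_{k+1}$ | $\zeta^2/(2\sigma)$ |

Here $p=1,\dots,n-k$. Every direction occurs, every distance is at most $\zeta$, and every set has size $\Omega(|Y|/L)$. Apply Proposition 9 to the preimages of the directions under $A$. $\square$

### 4.4 The Algorithm and its Convergence

**Algorithm 1 (Layered Elimination).**

**Input.** $n$, $L$, $\delta$. Set $Y=\mathcal G$.

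**Step 1. (Termination check)** If $|Y|<R$, query the points of $Y$ one at a time until one lies in $\mathcal C$, and stop.

**Step 2. (Call the oracle)** Make the query of Lemma 10. If $x\in\mathcal C$, stop.

**Step 3. (Delete candidates)** Remove from $Y$ all points excluded by the reply. Go to Step 1.

**Theorem 11** *For fixed $n\ge2$ and $\delta<1/k$, Algorithm 1 solves CFP with $O(L^2)$ calls. If $\delta<(k^2+n-k)^{-1/2}$, and in particular if $\delta\le2/(n+1)$, ellipsoidal norms suffice.*

**Proof.** By Lemmas 1 and 6, $Y$ always contains a point of $\mathcal C$. Each pass through Step 3 multiplies $|Y|$ by at most $1-c'/L$. There are therefore at most $(L/c')\ln|\mathcal G|=O(L^2)$ passes. Step 1 uses fewer than $R$ calls. With the Euclidean reference norm, the query norms are ellipsoidal. $\square$

Theorems 5 and 11 give our main result.

**Corollary 12** *Fix $n\ge4$. The supremum of the errors $\delta$ for which CFP can be solved with a number of calls polynomial in $L$ is $1/\lfloor n/2\rfloor$. If only ellipsoidal norms are allowed, the supremum lies between $2/(n+1)$ and $1/\lfloor n/2\rfloor$.*

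### 4.5 An Explicit Bound in Even Dimension

The constant in Theorem 11 comes from Ramsey's theorem and is very large. In even dimension we can avoid Theorem 7, at the price of a higher power of $L$. We use the van Kampen–Flores theorem [11]: any $2k+3$ points in $\mathbb R^{2k}$ contain two disjoint sets of $k+1$ points whose convex hulls meet.

**Proposition 13** *Let $n=2k$, $\delta<1/k$ and $\zeta=(1/k-\delta)/3$. Then $(nL/\zeta)^{O(n)}$ calls suffice, with an absolute constant in the exponent.*

**Proof.** Put $\gamma=\zeta/N$. Given $N$ points of $\mathcal G$, classify the other points by the signs of their barycentric coordinates $\beta_j$ and by the integers $\lfloor\log_{1+\gamma}|\beta_j|\rfloor$. By Lemma 6 there are at most $\ell=(nL/\zeta)^{O(n)}$ classes.

Let $Y\subseteq\mathcal G$ have at least $2n+3$ points. Call a class *light* if it contains fewer than $|Y|/(4(n+3)^2\ell)$ of them. Draw $n+3$ distinct points of $Y$ at random. Given $N$ drawn points, another drawn point falls in a light class with probability at most $1/(2(n+3)^2)$. There are fewer than $(n+3)^2$ such events, so some draw avoids them all.

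This draw contains disjoint sets $\{y_i\}_{i\in I_1}$ and $\{y_i\}_{i\in I_2}$, each of size $k+1$, with equal convex combinations

$$x=\sum_{i\in I_1}\alpha_iy_i=\sum_{i\in I_2}\alpha_iy_i .$$

By general position, all $\alpha_i$ are positive and the vectors $u_i=\alpha_i(y_i-x)$ span $\mathbb R^n$. Query $x$ with the norm whose unit ball is the convex hull of the $\pm u_i$. The $u_i$ sum to zero over each of $I_1$ and $I_2$, so $\max_ig^Tu_i\ge\|g\|_*/k$.

The barycentric coordinates of $y_i$ with respect to the other $N$ points are $\pm\alpha_j/\alpha_i$. For $y$ in the same class as $y_i$, it follows that

$$\|\alpha_i(y-x)-u_i\|\le\gamma\sum_{j\ne i}\|u_j\|\le\zeta .$$

By Proposition 9, every reply excludes a class that is not light. Using this query in Algorithm 1, with $R=2n+3$, gives the bound. $\square$

## 5 Complexity for Large Errors

### 5.1 A Lower Bound from Matrices of Low Rank

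**Theorem 14** *If $8/\sqrt n\le\delta<1$, every randomized method for CFP needs $\Omega(2^{\delta nL/50})$ calls.*

**Proof.** Put

$$m=\lfloor\sqrt n/2\rfloor,\qquad s=\frac{\delta m}{1+\delta},\qquad r=\lceil s\rceil-1,\qquad\eta=\frac sr-1 .$$

Since $n>64$, we have $m\ge0.4\sqrt n$ and $s\ge1.6$. Hence $s/2\le r<s$ and $\eta>0$.

Let $T_0$ map the first $4m^2$ coordinates of $\mathbb R^n$ linearly and isometrically onto the Hermitian matrices of order $2m$ with the Frobenius norm. It ignores the other coordinates. Draw $G$ uniformly from the complex $2m\times r$ matrices with $\|G\|_F^2\le1/2$. Let $c(G)$ be the shortest vector with $T_0(c(G))=GG^*$. The ball $\mathcal C_G=S(c(G),\varepsilon)$ lies in the cube. With $T(y)=T_0(y)+2\varepsilon I$,

$$GG^*+\varepsilon I\preceq T(y)\preceq GG^*+3\varepsilon I\qquad(y\in\mathcal C_G). \tag{7}$$

In particular, the spectrum of $T(y)$ lies in $[\varepsilon,2]$.

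Fix a query. If $T(x)$ has an eigenvalue outside $[\varepsilon,2]$, the corresponding eigenvector gives an exact cut for all $G$, as in Theorem 5.

Otherwise, put $\kappa=\sqrt{2/\varepsilon}$ and split $[\varepsilon,2]$ at $\sqrt{2\varepsilon}$. One of the two parts, which we write as $[\lambda,\kappa\lambda]$, contains at least $m$ eigenvalues. Let $D$ be the diagonal matrix of $m$ of them, and let the columns of $U$ be corresponding orthonormal eigenvectors. Define

$$M(y)=D^{-1/2}U^*T(y)UD^{-1/2},\qquad B=D^{-1/2}U^*G .$$

Then $M(x)=I$ and $\|B\|_F^2\ge\|U^*G\|_F^2/(\kappa\lambda)$. By (7), for $y\in\mathcal C_G$,

$$\lambda_{\max}(M(y))\ge\|B\|_F^2/r,\qquad\operatorname{tr}M(y)\le\|B\|_F^2+3m\varepsilon/\lambda .$$

Call $G$ *good* if $\|U^*G\|_F^2\ge3m\varepsilon\kappa/\eta$. For good $G$ and $y\in\mathcal C_G$ we obtain

$$\operatorname{tr}M(y)\le(1+\eta)\|B\|_F^2\le s\,\lambda_{\max}(M(y)).$$

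Since $s/(m-s)=\delta$, Lemmas 3 and 1 show that $x$ lies in no good ball and that one default vector is valid for all good $G$.

The map $G\mapsto U^*G$ is an orthogonal projection onto a space of real dimension $2mr$. The density of its image is bounded independently of $U$ and $L$. If $G$ is not good, the image lies in a ball of radius $O(\varepsilon^{1/4})$ about the origin. This has probability $O(\varepsilon^{mr/2})$. Finally,

$$\frac{mr}2\ge\frac{ms}4\ge\frac{\delta m^2}8\ge\frac{\delta n}{50},$$

and Lemma 2 applies. $\square$

### 5.2 An Algorithm using Frequent Averages

Let $J=\lceil1/\delta\rceil\ge2$, so that $\mu=(J-1)\delta<1$. In this subsection a candidate $y\in\mathcal G_0$ stands for the hypothesis $S(y,\varepsilon/2)\subseteq\mathcal C$. At least one of these hypotheses is true.

For a candidate set $Y$, let $\nu_j$ be the largest number of ordered $j$-tuples from $Y$ that have the same average. Set $\nu_0=1$.

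**Algorithm 2 (Elimination at Frequent Averages).**

**Input.** $n$, $L$, $\delta$. Set $Y=\mathcal G_0$.

**Step 1. (Choose a point)** Choose $j\in\{1,\dots,J\}$ to maximize $\nu_j/\nu_{j-1}$. Let $x$ be an average attained by $\nu_j$ tuples.

**Step 2. (Choose a norm)** Let $W$ consist of the vectors $y-x$, where $y$ occurs in a $j$-tuple from the current $Y$ with average $x$. If $W$ is empty, go to Step 1. Otherwise take the norm with unit ball

$$K=\operatorname{conv}(W\cup-W)+S(0,\varepsilon/2).$$

**Step 3. (Delete candidates)** Query $x$ with this norm. If $x\in\mathcal C$, stop. Otherwise remove each $y$ for which the reply excludes some point of $S(y,\varepsilon/2)$. Go to Step 2.

**Theorem 15** *For fixed $n$ and $0<\delta<1$, Algorithm 2 solves CFP with $O(L^2\,2^{nL/J})$ calls, and hence with $O(L^2\,2^{\delta nL})$ calls.*

**Proof.** A *round* is the part of the run between two visits to Step 1. We first show that a round takes $O(L)$ calls.

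Consider one call. Let $W'$ and $K'$ be the next values of $W$ and $K$, and suppose $W'$ is nonempty. Put

$$a=\max_{w\in W'}\bar g^Tw,\qquad b=\tfrac\varepsilon2\|\bar g\|_2 .$$

For $w\in W'$ the ball $S(w,\varepsilon/2)$ lies in $K$, and no point of $x+S(w,\varepsilon/2)$ was excluded. Hence $a+b\le\delta\|\bar g\|_*$.

Each $w\in W'$ belongs to a $j$-tuple from $W'$ with sum zero. So $a\ge0$ and $|\bar g^Tw|\le(J-1)a$. Therefore

$$\max_{h\in K'}\bar g^Th\le(J-1)(a+b)\le\mu\max_{h\in K}\bar g^Th .$$

Let $z$ maximize $\bar g^Th$ on $K$. Since $K$ is symmetric, the set $z+\frac{1-\mu}2(\operatorname{int}K-z)$ lies in $K$ and misses $K'$. As $K'\subseteq K$,

$$\operatorname{vol}K'\le\Big(1-\Big(\frac{1-\mu}{2}\Big)^n\Big)\operatorname{vol}K .$$

Every $K$ lies between $S(0,\varepsilon/2)$ and $[-3,3]^n$. So the round ends within $O(L)$ calls.

Next we count the candidates removed in a completed round. Let $Y$ be the set at its start. The $J$-tuples from $Y$ have at most $V_J=(2J\sqrt n/\varepsilon+1)^n$ different sums. Thus

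$$\prod_{i=1}^J\frac{\nu_i}{\nu_{i-1}}=\nu_J\ge\frac{|Y|^J}{V_J},$$

and the chosen $j$ satisfies $\nu_j/\nu_{j-1}\ge|Y|V_J^{-1/J}$.

By the end of the round, each of the $\nu_j$ tuples with average $x$ has lost a member. One candidate occurs in at most $j\nu_{j-1}$ of these tuples. The round therefore removes at least a fraction $1/(JV_J^{1/J})$ of $Y$.

By Lemma 1, a candidate whose hypothesis is true is never removed. So at most $JV_J^{1/J}\ln|\mathcal G_0|=O(L\,2^{nL/J})$ rounds are completed before a query lands in $\mathcal C$. $\square$

## 6 Conclusions

Suppose that a bound on the relative error in a local norm is the only guarantee on a cut. Then the order $1/n$ tolerated by the near-central cut method cannot be improved by any polynomial method. In each fixed dimension $n\ge4$, the change from $O(L^2)$ calls to exponentially many occurs at $\delta=1/\lfloor n/2\rfloor$, about twice the tolerance of the ellipsoid method. For $\delta\ge8/\sqrt n$ and large $L$, the logarithm of the optimal number of calls is of order $\delta nL$.

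Three questions remain open.

* For $1/n\le\delta<1/\lfloor n/2\rfloor$, can the number of calls be made polynomial in $n$ as well as in $L$?
* What is the complexity at the critical error itself?
* What is the exact exponent between the critical error and $8/\sqrt n$? There Theorems 5 and 15 place the number of calls between $\Omega(2^{L/n})$ and $O(L^22^{\delta nL})$.
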